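\documentclass[10pt,journal,twocolumn,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qp}{q^\perp}
\newcommand{\qc}{q^\shortparallel}
\newcommand{\np}{\tilde{p}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Stability Results on Synchronized Queues in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $d$ synchronized queues with independent Bernoulli arrivals of a common rate, and a Bernoulli server of higher rate that operates whenever no queue is empty. A theorem of Schoeffauer and Wunder states that this system is null-recurrent for $d\in\{2,3\}$ and transient for $d\geq4$. We give a short, elementary proof by showing that an initially empty system is empty at time $n$ with probability of order $n^{-(d-1)/2}$. The main step compares the batch with $d$ conventional queues that share one service sequence. Beyond the definition of the binomial distribution, the estimates need only its variance and Jensen's inequality. They also settle the associated series of binomial power sums.
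\end{abstract}

\begin{IEEEkeywords}
Synchronized Queues, Null Recurrence, Binomial Power Sums
\end{IEEEkeywords}

\section{Introduction}

A conventional queue can be served as soon as it holds a customer. In a batch of \textit{synchronized} queues, each service removes one customer from every queue, so a single empty queue blocks all the others. The standard example is an assembly station that needs one part of each kind.

Harrison \cite{Harrison} showed that such systems fail to reach equilibrium. Latouche \cite{Latouche} studied two queues through their difference, the \textit{excess}, and Prabhakar, Bambos and Mountford \cite{PBM} studied the instantaneous synchronization of Poisson streams. For $d$ queues in discrete time, Schoeffauer and Wunder \cite{SW} gave the classification that we reprove: null-recurrence for $d\in\{2,3\}$ and transience for $d\geq4$.

Their proof first treats the excess, in three cases. The case $d\geq4$ rests on Stirling's formula and the case $d=2$ on averaging. The case $d=3$ takes a reduction to arrival rate $\frac12$, Kendall's criterion, and the drift analysis of an iterated logarithm in polar coordinates. The result is then transferred to the queues by treating the excess and the length of the shortest queue as independent. They are in fact dependent (see Section~\ref{sec:model}), so this transfer needs a different argument.

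For the excess alone there is a known shortcut. It is a centered random walk in dimension $d-1$, and the Chung--Fuchs theorem \cite{CF} applies; the analogy with P\'olya's theorem is already noted in \cite{SW}. This is the same phenomenon as the fact that three independent simple walks on $\mathbb{Z}$ meet infinitely often and four do not \cite{BPS,CD}. However, the shortcut only tells us whether the queues become \textit{equal} infinitely often, and we need them to become \textit{empty}. In related models, stable and null-recurrent coordinates have been combined by sampling at regeneration times and invoking a recurrence theorem for the sampled walk \cite{KW,CK}, or, for Jackson networks, by comparing capacities \cite{Popov}.

We instead estimate the probability of an empty system directly. One two-sided bound covers all dimensions, and it classifies the queues and the excess together. It uses no limit theorem for sums, no recurrence theorem for random walks and no Lyapunov function. Its ingredients are classical: the min-plus description of departures \cite{BCOQ}, Loynes' monotonicity argument \cite{Loynes}, de Moivre's telescoping identity \cite{DZ}, and the familiar way of bounding return probabilities from below by Chebyshev's inequality and convexity. As in \cite{SW}, we bound a power sum from above through its largest term. Our contribution is the reduction \eqref{eq:key} to a single conventional queue, which lets these tools reach the full system.

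Section~\ref{sec:model} states the model and the theorem. Section~\ref{sec:corr} makes the reduction, and Section~\ref{sec:proof} proves the estimates.

\section{System Model}
\label{sec:model}

Let $d\geq2$ and $\mathbb{N}=\{0,1,\dots\}$, and let $\one$ be the all-ones vector. As in \cite{SW}, the queue lengths $q_t\in\mathbb{N}^d$ form the discrete-time Markov chain (DTMC)
\begin{equation}
  q_{t+1}=q_t-\one m_tv_t+a_t .
\end{equation}
The control is $v_t=1$ if $q_t\geq\one$ and $v_t=0$ otherwise. The arrivals $a_t^{(i)}$ and the service opportunities $m_t$ are mutually independent Bernoulli variables with parameters $p$ and $\bar m$, where $0<p<\bar m\leq1$. We write
\begin{equation}
  \np=1-p,\qquad \delta=1-p/\bar m\in(0,1).
\end{equation}

The shortest queue has length $\qc_t=\min_i q_t^{(i)}$, and the excess is $\qp_t=q_t-\one\qc_t$. Service does not affect the excess, which is therefore a DTMC on the vectors with smallest entry $0$. The two parts are dependent: if $q_0=0$, then $\qc_1=1$ forces $\qp_1=0$, an event of probability $p^d+\np^d<1$.

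For $\bar m<1$, the state space of $(q_t)$ is $\mathcal{Q}=\mathbb{N}^d$. In the boundary case $\bar m=1$, as long as $\qc_t\geq1$, no queue grows and all shrink whenever $a_t=0$. The chain thus almost surely enters the set $\{q:\min_i q^{(i)}\leq1\}$ and never leaves it. The other states are trivially transient for every $d$, and in this case we take that set as $\mathcal{Q}$.

\begin{theorem}[Schoeffauer and Wunder]
\label{th:main}
Let $0<p<\bar m\leq1$. The DTMC $(q_t)$ on $\mathcal{Q}$ is null-recurrent (quasi-stable) for $d\in\{2,3\}$ and transient (unstable) for $d\geq4$. The same holds for the excess $(\qp_t)$.
\end{theorem}

The proof occupies the next two sections.

\section{Corresponding Conventional Queues}
\label{sec:corr}

Start from $q_0=0$. Let $A_t^{(i)}=\sum_{s<t}a_s^{(i)}$ count the arrivals at queue $i$ and let $D_t=\sum_{s<t}m_sv_s$ count the services, so that $q_t^{(i)}=A_t^{(i)}-D_t$. A service opportunity is used unless $D_t$ has caught up with one of the arrival counts. Hence
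\begin{equation}
  \label{eq:batch}
  D_{t+1}=\min\bigl\{D_t+m_t,\,A_t^{(1)},\dots,A_t^{(d)}\bigr\}.
\end{equation}
Now let each queue run without waiting for the others, keeping its arrivals and the common sequence $(m_t)$. The service counts of these $d$ conventional queues obey
\begin{equation}
  \label{eq:single}
  D_{t+1}^{(i)}=\min\bigl\{D_t^{(i)}+m_t,\,A_t^{(i)}\bigr\},\qquad D_0^{(i)}=0 .
\end{equation}
Taking the minimum over $i$ turns \eqref{eq:single} into \eqref{eq:batch}, so by induction
\begin{equation}
  \label{eq:min}
  D_t=\min_i D_t^{(i)} .
\end{equation}

Fix $n$, and let $E_k^{(i)}$ be the event $A_n^{(i)}=D_n^{(i)}=k$: conventional queue $i$ has received $k$ customers and served them all. If this occurs for every $i$ with the same $k$, then $q_n=0$ by \eqref{eq:min}. Given $m=(m_0,\dots,m_{n-1})$, the conventional queues are independent and identically distributed. Jensen's inequality therefore yields
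\begin{equation}
  \label{eq:key}
  \PP[q_n=0]\geq\sum_{k=0}^n\EE\Bigl[\PP\bigl[E_k^{(1)}\bigm|m\bigr]^d\Bigr]
  \geq\sum_{k=0}^n x_k^d ,
\end{equation}
where $x_k=\PP[E_k^{(1)}]$ involves just one conventional queue.

In the other direction, $q_n=0$ implies $\qp_n=0$, which means that the $d$ arrival counts agree. With $P_{n,k}=\binom nk p^k\np^{n-k}$, this gives
\begin{equation}
  \label{eq:R}
  \PP[q_n=0]\leq\PP[\qp_n=0]=\sum_{k=0}^nP_{n,k}^d=:R_d(n).
\end{equation}
The power sums in \eqref{eq:key} and \eqref{eq:R} turn out to have the same order.

\begin{theorem}
\label{th:bounds}
Let $0<p<\bar m\leq1$, $d\geq2$ and $q_0=0$. With $c=3\cdot4^{-d}\delta^{(3d-1)/2}$, we have for all $n\geq1$
\begin{equation}
  \label{eq:bounds}
  \frac{c}{n^{(d-1)/2}}\leq\PP[q_n=0]\leq R_d(n)\leq\frac{1}{(np\np)^{(d-1)/2}} .
\end{equation}
In particular, for every $p\in(0,1)$, the series $\sum_nR_d(n)$ diverges for $d\in\{2,3\}$ and converges for $d\geq4$.
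\end{theorem}

The last sentence is Theorem~2 of \cite{SW}. It follows from \eqref{eq:bounds} with any choice of $\bar m\in(p,1]$.

\section{Proof of Main Theorem}
\label{sec:proof}

We prove the two outer inequalities of \eqref{eq:bounds} and then read off Theorem~\ref{th:main}. One standard fact about a conventional queue is needed.

\begin{lemma}
\label{lem:empty}
For every $n$, we have $\sum_{k=0}^n x_k\geq\delta$.
\end{lemma}
\begin{proof}
The sum is $\PP[w_n=0]$, where $w_t=A_t^{(1)}-D_t^{(1)}$. By \eqref{eq:single},
\begin{equation}
  w_{t+1}=\max\{w_t-m_t,0\}+a_t^{(1)},\qquad w_0=0 .
\end{equation}
The right side is nondecreasing in $w_t$. Resetting $w_1$ to $0$ thus cannot increase $w_{n+1}$, and it gives $w_{n+1}$ the distribution of $w_n$. Since $m_n$ is independent of $w_n$, it follows that
\begin{equation}
  0\leq\EE[w_{n+1}]-\EE[w_n]=p-\bar m\,\PP[w_n>0].
\end{equation}
Hence $\PP[w_n=0]\geq1-p/\bar m$.
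\end{proof}

\subsection{Lower Bound}

Let $I$ be the set of $k\in\{0,\dots,n\}$ with $|k-np|\leq\sqrt{n/\delta}$. Then $|I|\leq3\sqrt{n/\delta}$. The variance of $A_n^{(1)}$ is $np\np\leq n/4$, so Chebyshev's inequality gives
\begin{equation}
  \sum_{k\notin I}x_k\leq\PP\bigl[A_n^{(1)}\notin I\bigr]\leq\frac\delta4 .
\end{equation}
By Lemma~\ref{lem:empty}, $\sum_{k\in I}x_k\geq3\delta/4$. Now \eqref{eq:key} and the convexity of $x^d$ yield
\begin{equation}
  \PP[q_n=0]\geq\sum_{k\in I}x_k^d\geq\frac{(3\delta/4)^d}{|I|^{d-1}}\geq\frac{c}{n^{(d-1)/2}} .
\end{equation}

\subsection{Upper Bound}

Let $\mu=(n+1)p$ and $\sigma^2=(n+1)p\np$ be the mean and variance of $A_{n+1}^{(1)}$, and put $P_{n,-1}=0$. For $0\leq j\leq n$,
\begin{equation}
\begin{aligned}
  P_{n,j}-P_{n,j-1}
  &=\left(\frac{n+1-j}{(n+1)\np}-\frac{j}{(n+1)p}\right)P_{n+1,j}\\
  &=\frac{\mu-j}{\sigma^2}\,P_{n+1,j}.
\end{aligned}
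\end{equation}
Summing over $j\leq k$ and applying Jensen's inequality, we get
\begin{equation}
  P_{n,k}\leq\frac{\EE\bigl|A_{n+1}^{(1)}-\mu\bigr|}{\sigma^2}\leq\frac1\sigma\leq\frac1{\sqrt{np\np}} .
\end{equation}
As $\sum_kP_{n,k}=1$, it follows that
\begin{equation}
  R_d(n)\leq\max_kP_{n,k}^{d-1}\leq(np\np)^{-(d-1)/2}.
\end{equation}
This completes the proof of Theorem~\ref{th:bounds}. \qed

\subsection{Classification of the States}

We use the basic criterion for a countable DTMC \cite[Ch.~XV]{Feller}. A state is transient if its $n$-step return probabilities are summable. It is null-recurrent if they are not summable but tend to $0$. States that communicate are of the same type.

By \eqref{eq:R} and \eqref{eq:bounds}, the state $0$ is null-recurrent for $d\in\{2,3\}$ and transient for $d\geq4$, both for $(q_t)$ and for $(\qp_t)$. It remains to check that every $q\in\mathcal{Q}$ communicates with $0$.

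To go from $q$ to $0$, let customers arrive exactly at the queues that are shorter than the longest one, until all are equal. Then let services occur without arrivals. To go from $0$ to $q$, first build up the excess of $q$ by arrivals. One queue stays empty meanwhile, so nothing is served. Then add $\one$ in each of $\min_iq^{(i)}$ slots without service. The first of these slots is without service automatically, and further ones are needed only if $\bar m<1$.

Both paths have positive probability. Hence $(q_t)$ is irreducible on $\mathcal{Q}$, and so is its image $(\qp_t)$. This proves Theorem~\ref{th:main}. \qed

\section{Conclusion}

Started empty, a synchronized batch completes as many services as the slowest of $d$ conventional queues driven by the same arrivals and service opportunities. For Bernoulli arrivals and service with $0<p<\bar m\leq1$, this identity and two variance estimates show that the batch is empty at time $n$ with probability of order $n^{-(d-1)/2}$. The threshold between three and four queues is the point at which this sequence becomes summable.

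\section{Open Questions}

We have not tried to optimize the constants in \eqref{eq:bounds}. In particular, the lower bound is not meant to capture the true dependence on $\delta$ as $p$ approaches $\bar m$. Moreover, \eqref{eq:key} uses that the arrival streams are independent and identically distributed, and that all queues are served alike. The variants proposed in \cite{SW}, such as controlled arrivals or services that take different numbers of customers from different queues, are not treated here.

\begin{thebibliography}{99}

\bibitem{Harrison}
J.~M. Harrison, ``Assembly-like queues,'' \emph{Journal of Applied Probability}, vol.~10, 1973.

\bibitem{Latouche}
G.~Latouche, ``Queues with paired customers,'' \emph{Journal of Applied Probability}, vol.~18, 1981.

\bibitem{PBM}
B.~Prabhakar, N.~Bambos, and T.~S. Mountford, ``The synchronization of Poisson processes and queueing networks with service and synchronization nodes,'' \emph{Advances in Applied Probability}, vol.~32, 2000.

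\bibitem{SW}
R.~Schoeffauer and G.~Wunder, ``Stability results on synchronized queues in discrete-time for arbitrary dimension,'' arXiv:2006.14277, 2020.

\bibitem{CF}
K.~L. Chung and W.~H.~J. Fuchs, ``On the distribution of values of sums of random variables,'' \emph{Memoirs of the American Mathematical Society}, no.~6, 1951.

\bibitem{BPS}
M.~T. Barlow, Y.~Peres, and P.~Sousi, ``Collisions of random walks,'' arXiv:1003.3255, 2010.

\bibitem{CD}
D.~A. Croydon and U.~De~Ambroggio, ``Triple collisions on a comb graph,'' arXiv:2410.04882, 2024.

\bibitem{KW}
J.~Kloas and W.~Woess, ``Multidimensional random walk with reflections,'' arXiv:1704.06055, 2017.

\bibitem{CK}
W.~Cygan and J.~Kloas, ``On recurrence of the multidimensional Lindley process,'' arXiv:1707.01714, 2017.

\bibitem{Popov}
S.~Popov, ``Recurrence and transience of open Jackson networks with balanced nodes,'' arXiv:2609.31183, 2026.

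\bibitem{BCOQ}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat, \emph{Synchronization and Linearity}. Wiley, 1992.

\bibitem{Loynes}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~58, 1962.

\bibitem{DZ}
P.~Diaconis and S.~Zabell, ``Closed form summation for classical distributions: Variations on a theme of de Moivre,'' \emph{Statistical Science}, vol.~6, pp.~284--302, 1991.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~I, 3rd~ed. Wiley, 1968.

\end{thebibliography}

\end{document}
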